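# Sharp exceptional sets in sequential Farkas lemmas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequential Farkas lemmas of Dinh and Mo certify a consequence of a convex system by a lower limit of Lagrangians. We determine how small a good choice of multiplier sequence can make the set where this lower limit is not a limit, the value $+\infty$ being allowed. Call a system regular if its constraint map has lower semicontinuous scalarizations or takes values in a separable Banach space.

In $\mathbb R^d$, $d\ge2$, the set can be made null for the Hausdorff measure $\mathcal H^\omega$, for all regular systems, if and only if $\liminf_{r\to0}\omega(r)/r^{d-1}<\infty$. In a separable Banach space it can be made Haar null, for all regular systems admitting a multiplier sequence, if and only if the space is reflexive. In infinite dimension it cannot always be made meager or Gauss null. The $\mathcal H^{d-1}$-null and Haar null conclusions both fail for some systems that are only epi-closed. We treat cone-convex and sublinear-convex systems.

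**Keywords:** *sequential Farkas lemma, Hausdorff measure, Haar null set, reflexivity, epi-closed mapping.*

## INTRODUCTION

Farkas-type results turn an implication between inequalities into a statement about multipliers. Without a constraint qualification one multiplier may not suffice, and sequences or nets are used instead [2, 5, 7, 10]. Dinh and Mo [8] showed that, for a consistent closed convex system, the implication

$$x\in C,\ g(x)\in-K\ \Longrightarrow\ f(x)\ge\beta \tag{1}$$

holds exactly when some net $(y_i^*)$ in the dual cone of $K$ satisfies

$$f(x)+\liminf_i\,(y_i^*\circ g)(x)\ge\beta\quad\text{for all }x\in C. \tag{2}$$

They deduced a second version for sublinear-convex systems. Later treatments without closedness qualifications include [6, 13].

A universal subnet turns the lower limit in (2) into a limit, but a universal subnet of a sequence is in general not a sequence. We ask on how large a set every *sequence* satisfying (2) can be forced to oscillate. We know of no estimate of this set in the literature.

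We give lower bounds and matching upper bounds. For regular systems, the answer in $\mathbb R^d$, $d\geq 2$, is an $\mathcal H^{d-1}$-null set, and convex polynomial constraints can force Hausdorff dimension $d-1$ (Theorem 6). In separable reflexive spaces the answer for regular systems is a Haar null set, and reflexivity is necessary (Theorem 8). Theorem 11 shows that the weaker closedness assumption of [8] is not enough for either conclusion. The last section transfers the results to sublinear-convex systems.

## NOTATIONS AND PRELIMINARIES

Throughout, $X$ is a real separable Banach space with closed unit ball $B$. Let $Y$ be a locally convex Hausdorff space, $K\subset Y$ a closed convex cone and $K^+$ its dual cone. A map $g:X\to Y\cup\{\infty_K\}$ is *$K$-convex*, respectively *$K$-epi-closed*, if

$$\operatorname{epi}_Kg=\{(x,y)\in X\times Y: y\in g(x)+K\}$$

is convex, respectively closed. We put $y^*\circ g=+\infty$ outside $\operatorname{dom}g=g^{-1}(Y)$.

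A *system* on $X$ consists of data satisfying (1) and the hypotheses of [8, Theorem 2]. Thus $C$ is closed and convex, $f$ is proper, convex and lower semicontinuous (lsc), $g$ is $K$-convex and $K$-epi-closed, $\beta\in\mathbb R$, and $C\cap\operatorname{dom}f\cap g^{-1}(-K)\ne\emptyset$. The system is *regular* if at least one of the following holds:

- (R1) $y^*\circ g$ is lsc for every $y^*\in K^+$;
- (R2) $Y$ is a separable Banach space.

Put $D=C\cap\operatorname{dom}f\cap\operatorname{dom}g$. The *Lagrangians* of a sequence $(y_n^*)\subset K^+$ are the convex functions $L_n$ equal to $f+y_n^*\circ g$ on $D$ and to $+\infty$ elsewhere. The sequence is a *certificate* if $\liminf_nL_n\ge\beta$ everywhere. Its *divergence set* is

$$\Delta=\{x:\liminf_nL_n(x)<\limsup_nL_n(x)\}\subset D.$$

The limit $+\infty$ has to be allowed. For the implication $x^2\le0\Rightarrow x\ge0$, every certificate has this limit at all $x\ne0$.

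*Forward convex combinations* of $(y_n^*)$ are sequences $z_n^*\in\operatorname{conv}\{y_m^*:m\ge n\}$. They include subsequences. Passing to them cannot decrease $\liminf L_n$ or increase $\limsup L_n$. So it preserves certificates and can only shrink $\Delta$.

A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We write $\mathcal H^\omega$ for its Hausdorff outer measure.

A set is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure. Such sets form a translation-invariant $\sigma$-ideal, and none of them contains a translate of every compact set. A Borel set is *Gauss null* if it is null for every nondegenerate Gaussian measure, centered or not. See [1, Chapter 6].

A Borel set meeting each line of a fixed direction at most once is Haar null, as the uniform measure on a segment shows. Hence proper Borel subspaces are Haar null. So is the boundary of an open convex set $U$: it is the union of the sets $\{x\in\partial U:x+q\in U\}$ over a countable dense set of vectors $q\neq0$, and each of these meets a line parallel to $q$ at most once.

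We use four published results.

**Lemma 1**

(i) [4, Lemma A1.1] *Every sequence of $[0,\infty)$-valued random variables has forward convex combinations converging almost surely in $[0,\infty]$.*

(ii) [11] *If $X$ is reflexive, its closed convex subsets with empty interior are Haar null.*

(iii) [9] *If $X$ is not reflexive, there are bounded sequences $(x_m)_{m\ge0}\subset X$ and $(v_k)_{k\ge0}\subset X^*$ with $v_k(x_m)=1$ for $k\le m$ and $v_k(x_m)=0$ for $k>m$.*

(iv) [14, Lemma 1] *If $Y$ is a Banach space and $P$ is the projection on $X$ of a bounded closed convex subset of $X\times Y$, then $\operatorname{int}\operatorname{cl}P=\operatorname{int}P$.*

The next two lemmas are essentially known. For the first compare [2, 10], and for the second compare [15, Theorems 7.6 and 7.17].

**Lemma 2** *If $X$ is reflexive, every system on $X$ has a certificate.*

*Proof.* Fix $x_0\in D$ with $g(x_0)\in-K$. Let $G_n$ consist of the pairs $(y,r)$ for which some $x\in C\cap(x_0+nB)$ satisfies $(x,y)\in\operatorname{epi}_Kg$ and $f(x)\le r$. This set is convex, and it is closed because $B$ is weakly compact. By (1) it omits $(0,\beta-1/n)$.

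Separation gives $(y_n^*,t)$ with $y_n^*(y)+tr>t(\beta-1/n)$ on $G_n$. Testing at $(0,f(x_0))$ shows that $t>0$, so we may take $t=1$. Since $G_n+(K\times\{0\})=G_n$, we have $y_n^*\in K^+$. Finally, $L_n\ge\beta-1/n$ on $x_0+nB$. ∎

**Lemma 3** *Suppose that $\inf_nL_n(x)>-\infty$ for every $x$, and that $\sup_nL_n$ is bounded above on an open ball $V$. Then some subsequence has its divergence set in the boundary of an open convex set.*

*Proof.* Pass to a subsequence converging in $(-\infty,+\infty]$ on a countable dense set $Q$. For this subsequence put $h=\sup_nL_n$ and $U=\operatorname{int}\operatorname{dom}h\supset V$.

The convex function $h$ is locally bounded above on $U$. The inequality $L_n(x+v)\ge2L_n(x)-L_n(x-v)$ then shows that the $L_n$ are locally uniformly bounded on $U$. Hence they are locally equi-Lipschitz there, and they converge on $U$.

Suppose that $\liminf_nL_n(x)<\infty$. If $0<t<1$ and $q\in Q\cap((1-t)x+tV)$, convexity gives $\lim_nL_n(q)<\infty$. All $L_n$ have the same domain, so $q\in\operatorname{dom}h$. Letting $t\to0$ gives $x\in\operatorname{cl}\operatorname{dom}h=\operatorname{cl}U$. Thus $L_n\to+\infty$ outside $\operatorname{cl}U$. ∎

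All our lower bounds come from one construction. Fix $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$, and a closed convex set $C$ containing $\pm e$. For $k\ge1$ let $\Phi_k$ be a family of convex functions $\phi:C\to\mathbb R$ with $\phi(0)=0$ and $\phi(\pm e)\le1/k$, at least one of which is nonnegative. The inequalities

$$e^*(x)-1/k+\phi(x)\le0\qquad(k\ge1,\ \phi\in\Phi_k) \tag{3}$$

hold at $x=0$ and imply $e^*(x)\le0$. We take $f=-e^*$ and $\beta=0$, and encode (3) in one of two ways.

*Type I.* Here $C=X$ and $\Phi_k=\{\phi_k\}$, where $\phi_k\geq0$ is continuous and bounded on bounded sets. Let $Y=\ell_2$ with its positive cone $K$, and put

$$g(x)=\big(w_k(e^*(x)-1/k+\phi_k(x))\big)_k,\qquad w_k=2^{-k}\big(1+\sup\nolimits_{kB}\phi_k\big)^{-1}.$$

The map $g$ is continuous, so we obtain a system satisfying both (R1) and (R2).

*Type II.* Give $A=\{(k,\phi):\phi\in\Phi_k\}$ the topology induced by the product $\mathbb N\times\mathbb R^C$. Let $Y$ be the space of continuous real functions on $A$ with the topology of pointwise convergence, and let $K$ be its positive cone. For $x\in C$ let $g(x)(k,\phi)$ be the left side of (3), and put $g=\infty_K$ outside $C$.

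Since $A$ is completely regular, $K^+$ consists of the finite nonnegative combinations of evaluations. The map $g$ is $K$-convex, so we obtain a system whenever $g$ is $K$-epi-closed.

In both cases a multiplier $y_n^*\in K^+$ assigns nonnegative weights to the inequalities (3). Let $\lambda_{nk}$ be the total weight at level $k$, and let $H_n$ be the weighted sum of the functions $\phi$. In Type II the sums are finite. In Type I we have $\lambda_{nk}\le w_k\|y_n^*\|$, so $\sum_k\lambda_{nk}(1+\sup_{rB}\phi_k)<\infty$ for every $r$.

**Lemma 4** *Systems of either type have certificates, and every certificate satisfies*

$$\sum_k\lambda_{nk}\to1,\qquad\sum_k\lambda_{nk}/k\to0,\qquad L_n-H_n\to0\ \text{ pointwise on }C. \tag{4}$$

*Proof.* Putting weight $1$ on a nonnegative member of $\Phi_n$ gives $L_n\ge-1/n$, hence a certificate.

For an arbitrary certificate, call the two sums in (4) $\Lambda_n$ and $\eta_n$. Then $L_n=(\Lambda_n-1)e^*-\eta_n+H_n$ on $C$. As $L_n(0)=-\eta_n$, we get $\eta_n\to0$. As $L_n(\pm e)\le\pm(\Lambda_n-1)$, we get $\Lambda_n\to1$. ∎

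The last lemma adapts the category proof [3] of Steinhaus's theorem that no regular matrix sums all sequences of zeros and ones.

**Lemma 5** *Let $\lambda_{nk}\ge0$ satisfy the first two relations in (4). Let $a_k,b_k$ be nonnegative continuous functions on a complete metric space $Z$, with each $\sum_k\lambda_{nk}b_k$ finite and continuous. If the sets $\{z:b_k(z)\to0\}$ and $\{z:a_k(z)\to\infty\}$ are dense, then all $z$ in a residual set satisfy*

$$\liminf_n\sum_k\lambda_{nk}b_k(z)=0,\qquad\limsup_n\sum_k\lambda_{nk}a_k(z)=+\infty.$$

*Proof.* Both sums are lsc in $z$ and the first is continuous, so each condition defines a $G_\delta$ set. The row sums of $(\lambda_{nk})$ tend to $1$ and each column tends to $0$. Hence these $G_\delta$ sets contain the respective dense sets. ∎

For a certificate of a Type I system we write

$$W=\{x:\liminf_nL_n(x)=0,\ \limsup_nL_n(x)=+\infty\}\subset\Delta.$$

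By (4), one may replace $L_n$ by $H_n$ in this definition.

## EXCEPTIONAL SETS FOR K-CONVEX SYSTEMS

We begin in finite dimension, where the question can be settled for every gauge.

**Theorem 6 [Hausdorff measure of the divergence set]** *For $d\ge2$ and a gauge $\omega$, these assertions are equivalent:*

(i) $\liminf_{r\to0}\omega(r)/r^{d-1}<\infty$.

(ii) *Every regular system on $\mathbb R^d$ has a certificate with $\mathcal H^\omega(\Delta)=0$.*

(iii) *Every system on $\mathbb R^d$ has a certificate for which $\Delta$ has $\sigma$-finite $\mathcal H^\omega$-measure.*

*If (i) fails, there is a Type I system with polynomial $\phi_k$ such that, for every certificate, $W$ contains continuum many disjoint compact sets of positive $\mathcal H^\omega$-measure.*

*Proof.* • [(i) ⇒ (iii)] Take a certificate from Lemma 2. Choose a subsequence and an affinely independent set $F$, possibly empty, on which its Lagrangians are bounded, with $|F|$ as large as possible.

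If $|F|=d+1$, the subsequence is bounded above on a simplex with interior, and Lemma 3 applies. Otherwise maximality gives $L_n\to+\infty$ outside the affine hull of $F$, which lies in a hyperplane. In both cases we obtain a certificate with $\Delta\subset\partial U$ for an open convex set $U$.

Locally $\partial U$ is a Lipschitz graph, so each bounded part of it is covered by $O(r^{1-d})$ sets of diameter at most $r$. By (i), each such part has finite $\mathcal H^\omega$-measure.

• [(i) ⇒ (ii)] Continue with this certificate. We may assume that $\mathcal H^\omega(\partial U)>0$. Let $\mu$ be a completed Borel probability measure equivalent to the restriction of $\mathcal H^\omega$ to $\partial U$.

The $L_n$ are $\mu$-measurable. Under (R1) they are lsc. Under (R2) the set $\{L_n\le t\}$ is analytic, being the projection of the closed set

$$\{(x,y)\in\operatorname{epi}_Kg: x\in C,\ f(x)+y_n^*(y)\le t\}.$$

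Apply Lemma 1(i) to the functions equal to $L_n-\inf_mL_m$ on $D$ and to $0$ elsewhere. The same convex combinations of the multipliers form a certificate whose divergence set is $\mu$-null and lies in $\partial U$.

• [Failure of (i)] It remains to construct the polynomial system, which refutes both (ii) and (iii). Put $s=d-1$. Since $\omega(r)/r^s\to\infty$, there are positive integers $n_1<n_2<\cdots$ with

$$\omega(4^{-m-1})\ge4^{k-ms}\qquad(m\ge n_k).$$

For $j\in\{0,1\}$, let $R_k^j$ be the set of points of $[0,1]^s$ whose first coordinate has a base-4 expansion with $n_k$-th digit $2j$. The sets $R_k^0$ and $R_k^1$ are compact and disjoint. For $\epsilon\in Z=\{0,1\}^{\mathbb N}$ put $R_\epsilon=\bigcap_kR_k^{\epsilon_k}$.

Choosing all unprescribed digits independently and uniformly defines a probability measure on $R_\epsilon$. Consider a set of diameter $r\in(4^{-m-1},4^{-m}]$, where $n_k\le m<n_{k+1}$. It meets at most $3^s$ closed grid cubes of side $4^{-m}$, so its probability is at most $3^s4^{k-ms}\le3^s\omega(r)$. Summing over covers gives $\mathcal H^\omega(R_\epsilon)\ge3^{-s}$.

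Lift these sets to the Euclidean sphere of radius $d$ by $t\mapsto(t,\sqrt{d^2-|t|^2})$, and call the images $E_k^j$ and $E_\epsilon$. The $E_\epsilon$ are disjoint compact sets. They have positive $\mathcal H^\omega$-measure, since they project onto the $R_\epsilon$.

Let $e$ be a unit vector and $e^*=\langle\cdot,e\rangle$. All points of $E_k^0\cup E_k^1$ have nonnegative coordinates, so no two are antipodal. By compactness there is $c_k\in(0,d^2)$ with

$$\max\{|\langle x,\theta\rangle|: x\in E_k^0\cup\{\pm e\},\ \theta\in E_k^1\}<c_k.$$

The half-spaces $\{\langle\cdot,\theta\rangle>c_k\}$, $\theta\in E_k^1$, cover $E_k^1$. Take a finite subcover, indexed by $\Theta_k\subset E_k^1$, and define the convex polynomial

$$\phi_k(x)=k\sum_{\theta\in\Theta_k}\big(\langle x,\theta\rangle/c_k\big)^{2N_k}.$$

Then $\phi_k(0)=0$ and $\phi_k\ge k$ on $E_k^1$. For a large integer $N_k$ we also have $\phi_k\le1/k$ on $E_k^0\cup\{\pm e\}$.

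Take any certificate of the resulting Type I system. Let $a_k(\epsilon)$ and $b_k(\epsilon)$ be the minimum and maximum of $\phi_k$ on $E_k^{\epsilon_k}$. The series $\sum_k\lambda_{nk}b_k$ converge uniformly on $Z$. If $\epsilon$ is eventually $0$, then $b_k(\epsilon)\to0$. If it is eventually $1$, then $a_k(\epsilon)\to\infty$. Lemma 5 gives $E_\epsilon\subset W$ for a residual set of $\epsilon$, and such a set has the cardinality of the continuum. ∎

**Remark 7** *The gauges $r^{d-1}$ and $r^{d-1}\log(1/r)$, the latter taken near $0$, show that a regular system always allows $\mathcal H^{d-1}(\Delta)=0$, while one polynomial system forces $\dim_H\Delta\ge d-1$ for all its certificates. Confining $\Delta$ to a convex surface is in substance the classical selection theorem for convex functions [15]. The upper bound (ii) combines this with [4], and the polynomial construction shows that it is optimal.*

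In infinite dimension there is no single reference measure to which Lemma 1(i) could be applied. We therefore construct the measure together with the multipliers.

**Theorem 8 [Haar null divergence sets]** *For a separable Banach space $X$, these assertions are equivalent:*

(i) *$X$ is reflexive.*

(ii) *Every regular system on $X$ has a certificate with Haar null $\Delta$.*

(iii) *Every regular system on $X$ that has a certificate has one with Haar null $\Delta$.*

*If (i) fails, there is a Type I system such that, for every certificate, $W$ contains a translate of every compact set.*

*Proof.* • [(i) ⇒ (ii)] Take a certificate. We first reduce to the case where

$$\operatorname{int}\operatorname{cl}\{L_n\le t\}\subset\{L_n\le t\}\qquad\text{for all }n\text{ and }t. \tag{5}$$

Under (R1) this holds because $L_n$ is lsc. Under (R2), let $D_j$ be the projection on $X$ of

$$\{(x,y)\in\operatorname{epi}_Kg: x\in C\cap jB,\ f(x)\le j,\ \|y\|\le j\},$$

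so that $D=\bigcup_jD_j$. If every $\operatorname{cl}D_j$ has empty interior, then $\Delta\subset D$ is Haar null by Lemma 1(ii), and we are done. Otherwise Lemma 1(iv) gives a ball inside some $D_j$, on which $L_n\le j+j\|y_n^*\|$. Each $L_n$ is then continuous on $\operatorname{int}D=\operatorname{int}\operatorname{cl}D$, and (5) follows.

If some subsequence of $(L_n)$ is uniformly bounded above on a ball, Lemma 3 finishes the proof. So assume that $\sup_VL_n\to+\infty$ for every open ball $V$. Let $(V_j)_{j\geq1}$ be a base of open balls.

Fix $m\ge1$. For each $j$ choose $n_j\ge m$ with $\sup_{V_j}L_{n_j}>2^{j+1}m$, and put

$$P_J=mB\cap\bigcap_{j\le J}\operatorname{cl}\{L_{n_j}\le2^{j+1}m\},\qquad P=\bigcap_JP_J.$$

By (5), the closed convex set $P$ contains no $V_j$. Lemma 1(ii) gives a probability measure $\nu_m$ vanishing on all translates of $P$. After restriction to a small ball, translation and normalization, we may assume that $\nu_m(2^{-m}B)=1$.

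We claim that for some $J$,

$$\nu_m(P_J+x)\le2^{-m}\qquad\text{for all }x\in X. \tag{6}$$

If not, choose $x_J$ violating (6) for each $J$. Then $\|x_J\|\le m+1$, so a subsequence $(x_{J_i})$ converges weakly to some $x$. The points lying in infinitely many of the sets $P_{J_i}+x_{J_i}$ form a set of measure at least $2^{-m}$. They all belong to $P+x$, because the $P_J$ are decreasing and weakly closed. This contradicts $\nu_m(P+x)=0$.

With $J$ as in (6), define

$$M_m=P_J,\qquad z_m^*=(1-2^{-J})^{-1}\sum_{j\le J}2^{-j}y_{n_j}^*.$$

The $z_m^*$ are forward convex combinations, so they form a certificate. Let $L_m'$ be their Lagrangians.

Fix $x\in D$, and let $m$ be so large that $\|x\|\le m$ and $\inf_nL_n(x)\ge-m$. If $x\notin M_m$, then $L_{n_j}(x)>2^{j+1}m$ for some $j\le J$, whence $L_m'(x)\ge2m-m=m$. Consequently $L_m'\to+\infty$ outside the Borel set $M=\limsup_mM_m$.

Let $\nu$ be the law of $\sum_m\xi_m$, where the $\xi_m$ are independent with laws $\nu_m$. The series converges because $\|\xi_m\|\le2^{-m}$. Fubini's theorem and (6) give $\nu(M_m+x)\le2^{-m}$ for all $x$. By the Borel–Cantelli lemma $\nu(M+x)=0$ for all $x$, so $M$ is Haar null.

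• [(ii) ⇒ (iii)] This is immediate.

• [(iii) ⇒ (i)] Suppose that $X$ is not reflexive, and take $(x_m)$ and $(v_k)$ from Lemma 1(iii). Passing to a common subsequence, we may assume that $(v_k)$ converges weak\*. Its limit vanishes on every $x_m$, so after subtracting it we have $v_k\to0$ weak\*. Form the Type I system with $e=x_0$, $e^*=v_0$ and $\phi_k=k^2\max(v_k,0)$ for $k\ge1$. Take any certificate.

Let $F$ be a nonempty compact set and $z\in X$. The bounded sequence $(v_k)$ tends to $0$ uniformly on compact sets, so

$$\delta_k=1/k+\sup_{l\ge k}\max_{F+z}|v_l|$$

decreases to $0$. The vectors $u_p=\sum_{m\ge p}(\delta_m-\delta_{m+1})x_m$ tend to $0$ in norm, and $v_k(u_p)=\delta_k$ for $k\ge p$. For these $k$ we get

$$\phi_k=0\ \text{ on }F+z-u_p,\qquad\phi_k\ge k\ \text{ on }F+z+u_p.$$

Thus Lemma 5 applies on $Z=X$ to $a_k(z)=\min_{F+z}\phi_k$ and $b_k(z)=\max_{F+z}\phi_k$. It gives $F+z\subset W$ for some $z$. Hence $\Delta$ is not Haar null. ∎

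**Remark 9** *The closest earlier results concern a single closed convex set with empty interior. Such a set is Haar null in a separable reflexive space [11], while in a nonreflexive space it may contain a translate of every compact set [12]. Our use of James's sequences to translate compact sets follows the idea of [12].*

*Subsequences could not replace convex combinations in the proof. On $\ell_2$, with coordinates $x(0),x(1),\dots$ and $e$ the zeroth unit vector, take $\phi_k(x)=k\max(x(k),0)$ and the certificate with $L_n=\phi_n-1/n$. For any subsequence, Lemma 1(ii) shows that outside a Haar null set the values $\phi_n(x)$ are unbounded and vanish infinitely often.*

Haar null sets cannot be replaced in Theorem 8 by meager or Gauss null sets, even in Hilbert space.

**Proposition 10** *Every infinite-dimensional separable Banach space carries a Type I system with quadratic $\phi_k$ such that, for every certificate, $W$ is residual and has full measure for some nondegenerate Gaussian measure.*

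*Proof.* Let $(q_j)_{j\geq1}$ be unit vectors with dense span. Put $e=q_1$ and take any $e^*$ with $e^*(e)=1$. Choose norm-one functionals $v_k$ vanishing on $q_1,\dots,q_k$, and let $\phi_k=4^kv_k^2$.

For any certificate, the functions $\sqrt{H_n}$ are continuous seminorms, and $\sup_BH_n\ge\sup_k4^k\lambda_{nk}$. These numbers are unbounded in $n$, since otherwise dominated convergence would give $\sum_k\lambda_{nk}\to0$. By the Banach–Steinhaus theorem, $\limsup_nH_n=+\infty$ on a residual set.

On the dense subspace $X_0=\{x:2^kv_k(x)\to0\}$ we have $H_n\to0$ by (4). So the $G_\delta$ set $\{\liminf_nH_n=0\}$ is dense, and $W$ is residual. The triangle inequality for $\sqrt{H_n}$ gives $W+X_0=W$.

Let $\xi=\sum_j8^{-j}\zeta_jq_j$, with independent standard normal variables $\zeta_j$. This Gaussian vector is nondegenerate because the $q_j$ have dense span. Almost surely $|\zeta_j|\le2^j$ for large $j$, so $|v_k(\xi)|\le4^{-k}$ for large $k$, and $\xi\in X_0$. For any $x\in W$, the law of $x+\xi$ is therefore concentrated on $W$. ∎

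Next we show that regularity cannot be dropped.

**Theorem 11 [Epi-closedness alone is insufficient]**

(a) *For $d\ge2$ there is a system on $\mathbb R^d$ such that, for every certificate, $\Delta$ has full outer surface measure in a fixed sphere. In particular $\mathcal H^{d-1}(\Delta)>0$.*

(b) *Every infinite-dimensional separable Banach space carries a system that has certificates, none of which has Haar null $\Delta$.*

*Proof.* Both systems are of Type II. By Lemma 12 below, $g$ is $K$-epi-closed provided that

$$\text{for all }k\text{ and }x\in C,\text{ the members of }\Phi_k\text{ that are lsc at }x\text{ are pointwise dense in }\Phi_k. \tag{7}$$

Also, Lemma 5 with $a_k(\epsilon)=b_k(\epsilon)=k\epsilon_k$ shows that every certificate admits $\epsilon\in\{0,1\}^{\mathbb N}$ such that

$$\Big(\sum\nolimits_k\lambda_{nk}k\epsilon_k\Big)_n\text{ has no limit in }[0,\infty]. \tag{8}$$

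• [(a)] Let $C$ be the Euclidean ball $2B$, let $\Sigma$ be its boundary, and let $\sigma$ be normalized surface measure on $\Sigma$. Let $e$ be a unit vector and $e^*=\langle\cdot,e\rangle$.

Bernstein's transfinite construction gives a map $\pi:\Sigma\to\{0,1\}^{\mathbb N}$ all of whose fibres have outer measure $1$. Indeed, enumerate in order type $\mathfrak c=2^{\aleph_0}$ the pairs $(F,\epsilon)$ with $F\subset\Sigma$ compact and $\sigma(F)>0$. At each step assign the value $\epsilon$ to an unused point of $F$, and finally extend $\pi$ arbitrarily.

Put $p_k=k\pi_k$ on $\Sigma$ and $p_k=0$ on $\operatorname{int}C$. This function is convex because $C$ is strictly convex. Let $\Phi_k$ consist of the functions $\max(p_k,q)$, where $q\ge0$ is continuous and convex on $C$, $q(\pm e)=0$, and $\int q\,d\sigma<1/k$.

These functions are continuous at interior points. To check (7) at $\theta\in\Sigma$, put

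$$q_m(x)=\max\big\{q(x),\ p_k(\theta)\big(1+m(\langle x,\theta\rangle-4)\big)\big\}.$$

For each $x\ne\theta$ we have $q_m(x)=q(x)$ eventually, and $q_m\le\max(q,k)$. By dominated convergence, $\max(p_k,q_m)\in\Phi_k$ for large $m$. These functions converge pointwise to $\max(p_k,q)$. Each is lsc at $\theta$, since it equals its continuous minorant $q_m$ there.

For any certificate we have

$$0\le H_n-\sum_k\lambda_{nk}p_k\le\rho_n,$$

where $\rho_n$ is the weighted sum of the functions $q$ involved. By (4), $\int\rho_n\,d\sigma\le\sum_k\lambda_{nk}/k\to0$. Pass to a subsequence with $\rho_n\to0$ on $\Sigma$ outside a null set $N$, and choose $\epsilon$ as in (8) for this subsequence. Then $\Delta\supset\pi^{-1}(\epsilon)\setminus N$, which has outer measure $1$.

• [(b)] Let $C=X$, and fix $e,e^*$ with $e^*(e)=1$. We first construct a linear map $T=(T_k):X\to\mathbb R^{\mathbb N}$ with $Te=0$ and with no Haar null fibre.

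The complement of a Haar null set $N$ spans $X$, because $N\cup(N-z)\ne X$ for every $z$. Moreover, $X$ has Hamel dimension $\mathfrak c$. Enumerate all pairs $(N_\alpha,v_\alpha)$, $\alpha<\mathfrak c$, with $N_\alpha$ Borel and Haar null and $v_\alpha\in\mathbb R^{\mathbb N}$. Recursively choose $x_\alpha\notin N_\alpha$ outside the span of $e$ and the earlier points. Set $Te=0$ and $Tx_\alpha=v_\alpha$, and extend linearly.

Write $T_k^\pm=\max(\pm T_k,0)$. Let $\Phi_k$ consist of the functions $u+T_k^+$ and $u+T_k^-$ with $u\in X^*$ and $u(e)=0$.

We check (7) for $\phi=u+T_k^+$, the other case being symmetric. If $T_k(x)\le0$, then $\phi$ is lsc at $x$. Otherwise the Hahn–Banach theorem, applied on finite-dimensional subspaces containing $e$, gives a net $u_i\in X^*$ with $u_i(e)=0$ and $u_i\to T_k$ pointwise. The functions $u+u_i+T_k^-$ are lsc at $x$ and converge pointwise to $\phi$.

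For any certificate,

$$H_n=u_n+\sum_k(\lambda_{nk}'T_k^++\lambda_{nk}''T_k^-),$$

with $u_n\in X^*$ and nonnegative weights satisfying $\lambda_{nk}'+\lambda_{nk}''=\lambda_{nk}$. Applying $\liminf_nH_n\ge0$ at $\pm x$ shows that $u_n(x)\to0$ for $x\in\ker T$. The Borel subspace $\{x:u_n(x)\to0\}$ is thus not Haar null, so it equals $X$.

Take $\epsilon$ as in (8) and put $v=(k\epsilon_k)_k$. At least one of $\sum_k\lambda_{nk}'v_k$ and $\sum_k\lambda_{nk}''v_k$ has no limit in $[0,\infty]$. Hence $\Delta$ contains $T^{-1}(v)$ or $T^{-1}(-v)$, and neither set is Haar null. ∎

**Lemma 12** *In the Type II construction, (7) implies that $g$ is $K$-epi-closed.*

*Proof.* Let $(x,y)\in\operatorname{cl}\operatorname{epi}_Kg$. Then $x\in C$, and $y(k,\phi)\ge g(x)(k,\phi)$ whenever $\phi$ is lsc at $x$. By (7) such pairs are dense in $A$. Both $y$ and $g(x)$ are continuous on $A$, so $y-g(x)\in K$. ∎

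**Remark 13** *Dinh and Mo [8, Remark 3] replace assumption (R1), used in [5], by $K$-epi-closedness. Theorem 11 shows that this replacement, harmless for (2), changes the size of the divergence set. Under their hypotheses, the $\sigma$-finiteness for $\mathcal H^{d-1}$ in Theorem 6(iii) cannot be improved to measure zero.*

## EXCEPTIONAL SETS FOR SUBLINEAR-CONVEX SYSTEMS

We now take the setting of [8, Theorem 4]. Let $Y$, $C$ and $f$ be as before. Let $S:Y\to\mathbb R\cup\{+\infty\}$ be lsc and sublinear with $S(0)=0$, put $S(\infty_K)=+\infty$, and let $K=\{y:S(-y)\le0\}$. Let $g$ be $K$-convex, and let $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be proper, convex and lsc. These data form an *$S$-system* if:

- the set $\{(x,y,t):S(g(x)-y)\le t\}$ is closed;
- $S(g(\bar x))<\bar\alpha$ for some $\bar x\in C\cap\operatorname{dom}f$ and $\bar\alpha\in\mathbb R_+\cap\operatorname{dom}\psi$;
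- $f(x)+\psi(\alpha)\ge0$ whenever $x\in C$, $\alpha\ge0$ and $S(g(x))\le\alpha$.

An *$S$-certificate* is a sequence $(y_n^*,\gamma_n)\in Y^*\times\mathbb R_+$ such that $y_n^*\le\gamma_nS$ on $\operatorname{dom}S$, the number $\gamma=\liminf_n\gamma_n$ is finite, and

$$\liminf_nL_n(x)\ge\sup_{\alpha\ge0}\,(\gamma\alpha-\psi(\alpha))\qquad(x\in C). \tag{9}$$

The first condition implies $y_n^*\in K^+$. Regularity, $L_n$ and $\Delta$ are defined as before.

**Theorem 14 [Sublinear-convex version]** *Theorems 6, 8 and 11 and Proposition 10 remain true, with the same assumptions on $X$ and the same regularity requirements, for $S$-systems and $S$-certificates. In the examples, $S$ is the indicator function of $-K$ and $\psi=0$.*

*Proof.* • [Upper bounds] Let $X$ be reflexive. The proof of [8, Theorem 4] converts an $S$-system into a system on $X\times\mathbb R$. It then converts multipliers for that system into pairs $(y_i^*,\gamma_i)$ as above, without changing the index set. By Lemma 2 an $S$-certificate therefore exists. Pass to a subsequence with $\gamma_n\to\gamma$. All forward convex combinations of the pairs $(y_n^*,\gamma_n)$ are then $S$-certificates.

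The slice $t=0$ of the closed set in the definition is $\operatorname{epi}_Kg$, so $g$ is $K$-epi-closed. The right side of (9) is at least $\gamma\bar\alpha-\psi(\bar\alpha)$, so $\inf_nL_n(x)>-\infty$ for every $x$.

Once the initial sequence is chosen, the upper bounds in Theorems 6 and 8 use only this pointwise bound, the convexity and closedness of the data, and regularity where stated. They proceed by forward convex combinations. They therefore apply unchanged.

• [Lower bounds] A system with $\beta=0$ becomes an $S$-system when $S$ is the indicator function of $-K$, $\psi=0$ and $\bar\alpha=1$. Each certificate becomes an $S$-certificate with $\gamma_n=0$. Conversely, the right side of (9) is nonnegative, so each $S$-certificate gives a certificate with the same Lagrangians. All the examples have $\beta=0$, so they transfer. ∎
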